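# Correlation Stress Testing: An Elementary Proof of the Quadratic Convergence of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In band correlation stress testing, one seeks the correlation matrix nearest to a target while a positive definite diagonal block is held fixed. Qi and Sun showed that an inexact Newton method for the Lagrangian dual of this problem converges globally and quadratically. Their proof draws on the strong semismoothness of the projection onto the semidefinite cone, a description of its generalized Jacobian, and earlier convergence theorems. We give a short proof that assumes none of these results. The matrix analysis reduces to a one-line trace inequality and a scalar inequality, and derivatives are computed only at nonsingular matrices. As in the original theorem, the safeguarding matrices and their inverses are assumed bounded. The quadratic rate is proved for Armijo parameters below $1/2$, and an example shows that this restriction is necessary.

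Subject classifications: Programming: nonlinear. Mathematics: matrices. Finance: portfolio.

## 1 Introduction

A risk manager who stresses some of the correlations in a portfolio usually wants the others to keep their estimated values. The resulting target matrix $\widehat C$ need not be positive semidefinite (Finger 1997), and it must then be repaired before a value-at-risk can be computed. The *band* stress test of Qi and Sun (2010) replaces $\widehat C$ by the nearest correlation matrix that retains a leading block $C_1$ of the current correlation matrix $C$.

When only the diagonal is fixed, this is the nearest correlation matrix problem of Higham (2002). Malick (2004) solved it through its dual, and Qi and Sun (2006) gave a quadratically convergent Newton method for that dual. The central result of Qi and Sun (2010), their Theorem 3.5, extends the global and quadratic convergence to the band case.[^1] Its proof has four ingredients.

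(I1) The projection $\Pi$ onto the semidefinite cone is strongly semismooth (Sun and Sun 2002).

(I2) The generalized Jacobian of $\Pi$ at a possibly singular matrix can be described through its positive, zero and negative eigenspaces (Chen, Qi, and Tseng 2003; Pang, Sun, and Sun 2003).

(I3) Every generalized Hessian at a dual solution is positive definite. This is their Proposition 3.4, derived from (I2) in their Appendix B.

(I4) The safeguarded method converges and eventually takes full Newton steps. This is quoted from Qi and Sun (2006) and Bai, Chu, and Sun (2007). The standard tool for the full step is a theorem of Facchinei (1995).

The deepest ingredient is (I1). Ding, Sun, Sun, and Toh (2020) obtain it for general spectral operators, which they split into smooth and nonsmooth parts. The semialgebraic argument of Bolte, Daniilidis, and Lewis (2009) gives semismoothness but not the quadratic order. Kang, Jiang, and Yang (2026) refine the quadratic remainder at nonsingular matrices, but in our problem the relevant matrix may be singular. For (I3), Qi (2009) studies the underlying nondegeneracy for chordal patterns of fixed entries.

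Our purpose is to prove the theorem from first principles. Two inequalities, valid for every generalized Jacobian $W$ of $\Pi$ at every symmetric matrix $X$, do the work:
$$\langle X_+,H^2\rangle\le\|X\|_2\,\langle H,W(H)\rangle,\qquad \|X_+-Z_+-W(X-Z)\|\le\frac{\|X-Z\|^2}{\delta}.$$
Here $H$ and $Z$ are symmetric, and $\delta>0$ is a lower bound for the moduli of the nonzero eigenvalues of $Z$. Both inequalities survive limits and convex combinations, so they need checking only at nonsingular $X$. This removes (I2). The first gives (I3) in three lines. The second is a global form of the estimate in (I1), with a sharp constant that we have not found in the literature. It follows from a scalar inequality and Cauchy–Schwarz, without perturbation theory for eigenvalues or eigenvectors. Integrating it once settles the full step in (I4).

Several devices are borrowed. The derivative formula (6) is classical (see Sun and Sun 2002), and expanding matrix functions in two eigenbases is a standard technique in the tradition of Daleckii and Krein (1965). The identity $W(X)=X_+$ is known for all closed convex cones (Armijo, Bello-Cruz, and Haeser 2024). At a solution, the trace identity in Proposition 3.5 is the sum over columns of the computation in Lemma 6.1 of Qi and Sun (2010). The descent argument is the usual one for Armijo's rule, and the local estimate (15) follows L. Qi and J. Sun (1993).

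Section 2 states the problem. Section 3 presents the method, the two inequalities and the theorem, and Section 4 concludes. Appendix A derives (6), and Appendix B contains the example on the Armijo parameter.

**Notation:** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For real $t$, let $t_\pm=\max\{\pm t,0\}$. Applying these functions to the eigenvalues of $X$ gives $X_\pm$, so that $X=X_+-X_-$ and $\Pi(X)=X_+$. Clarke's generalized Jacobian $\partial\Pi(X)$ is the convex hull of the limits of $\Pi'(X^k)$, where $X^k\to X$ through points of differentiability.

[^1]: Numbering and parameter ranges refer to the preprint version of Qi and Sun (2010). That paper also studies an augmented Lagrangian method, which is not our subject.

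## 2 The Convex Optimization Formulation

Let $C_1$ be the leading $m\times m$ block of an $n\times n$ correlation matrix $C$, and let $\widehat C\in\mathcal S^n$ be arbitrary. For a given $\tau\ge0$, the task is to minimize $\frac12\|Y-\widehat C\|^2$ over matrices $Y\succeq\tau I$ with unit diagonal and leading block $C_1$. We assume throughout that
$$\gamma:=\lambda_{\min}(C_1)-\tau>0 .$$
This follows from the hypothesis $\tau<\lambda_{\min}(C)$ of Qi and Sun, whose Remark (R2) notes that only the block matters.

Put $q=n+m(m-1)/2$. Let $\mathcal A:\mathcal S^n\to\mathbb R^q$ list the diagonal entries of a matrix and its entries $(i,j)$ with $i<j\le m$. The adjoint $\mathcal A^*$ returns these numbers to their places, splitting each off-diagonal one equally between $(i,j)$ and $(j,i)$. Hence
$$\tfrac12\|h\|^2\le\|\mathcal A^*h\|^2\le\|h\|^2. \tag{1}$$
The range of $\mathcal A^*$ consists of the symmetric block diagonal matrices with block sizes $m,1,\dots,1$. In particular, *it is closed under squaring*.

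Define
$$D:=\begin{pmatrix}C_1&0\\0&I\end{pmatrix}-\tau I\succeq\gamma I,\qquad b_\tau:=\mathcal A(D),\qquad X(y):=\widehat C-\tau I+\mathcal A^*y .$$
The dual problem, numbered (33) by Qi and Sun, is
$$\min_{y\in\mathbb R^q}\ \theta(y):=\tfrac12\|X(y)_+\|^2-b_\tau^Ty-\tfrac12\|\widehat C-\tau I\|^2. \tag{2}$$
A solution $y^*$ yields the repaired matrix $X(y^*)_++\tau I$.

Like any projection onto a closed convex cone, $\Pi$ is nonexpansive and is the gradient of the convex function $\frac12\|\Pi(\cdot)\|^2$ (Zarantonello 1971). Thus $\theta$ is convex, and its gradient $\nabla\theta(y)=\mathcal A(X(y)_+-D)$ is $1$-Lipschitz. Consequently,
$$\theta(y+d)\le\theta(y)+\nabla\theta(y)^Td+\tfrac12\|d\|^2. \tag{3}$$

## 3 The Lagrangian Dual Newton Method

### 3.1 The Algorithm

The method of Qi and Sun uses the generalized Hessians
$$\widehat\partial^2\theta(y):=\{\mathcal AW\mathcal A^*\mid W\in\partial\Pi(X(y))\}.$$

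**Algorithm 3.1 (Newton's Method)**

**Step 0.** Choose $y^0\in\mathbb R^q$ and $\eta,\mu,\rho\in(0,1)$, and start with $k=0$.

**Step 1.** Put $g^k=\nabla\theta(y^k)$ and $\eta_k=\min\{\eta,\|g^k\|\}$, and take any $V_k\in\widehat\partial^2\theta(y^k)$. Use conjugate gradients (CG) on $V_kd=-g^k$ to seek $d^k$ with
$$\|g^k+V_kd^k\|\le\eta_k\|g^k\|. \tag{4}$$
Keep this direction if it is found and satisfies
$$(g^k)^Td^k\le-\eta_k\|d^k\|^2. \tag{5}$$
Otherwise use $d^k=-B_k^{-1}g^k$ for some symmetric positive definite $B_k$.

**Step 2.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $\theta(y^k+td^k)-\theta(y^k)\le\mu t\,(g^k)^Td^k$.

**Step 3.** Put $y^{k+1}=y^k+t_kd^k$, increase $k$ by one, and return to Step 1.

The only fact we need about CG is that it solves a positive definite system in finitely many steps (Hestenes and Stiefel 1952). Hence (4) is achievable whenever $V_k\succ0$.

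### 3.2 Two Inequalities for the Projection

The map $\Pi$ is differentiable exactly at the nonsingular matrices. If such a matrix $X$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$, then $W=\Pi'(X)$ is given by
$$u_i^TW(H)u_j=\omega(\lambda_i,\lambda_j)\,u_i^THu_j,\qquad\omega(a,b):=\frac{a_++b_+}{|a|+|b|}\in[0,1]. \tag{6}$$
The short verification is in Appendix A.

Suppose that a condition on $(X,W)$ is closed in the pair and convex in $W$. By the definition of $\partial\Pi$, it holds for all $X$ and all $W\in\partial\Pi(X)$ once it holds for nonsingular $X$ and $W=\Pi'(X)$. This reduction applies to Proposition 3.2 and to (9) below.

**Proposition 3.2** *For every $X\in\mathcal S^n$, each $W\in\partial\Pi(X)$ is self-adjoint, satisfies $0\preceq W\preceq I$, and obeys*
$$\langle X_+,H^2\rangle\le\|X\|_2\,\langle H,W(H)\rangle\qquad\text{for all }H\in\mathcal S^n. \tag{7}$$

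**Proof.** We may take $X$ nonsingular. The first two claims are then visible in (6). With $h_{ij}=u_i^THu_j=h_{ji}$,
$$\langle X_+,H^2\rangle=\sum_{i,j}(\lambda_i)_+h_{ij}^2=\sum_{i,j}\frac{|\lambda_i|+|\lambda_j|}{2}\,\omega(\lambda_i,\lambda_j)\,h_{ij}^2\le\|X\|_2\,\langle H,W(H)\rangle.\qquad\square$$

The second inequality comes from approximating $t_+$ by a line of slope $\omega(a,b)$.

**Lemma 3.3** *Let $a,b\ne0$, $\delta>0$ and $\omega=\omega(a,b)$. There is a number $c$, equal to zero if $a=b$, such that*
$$|t_+-\omega t-c|\le\frac{|t-a|\,|t-b|}{\delta}\qquad\text{whenever }t=0\text{ or }|t|\ge\delta. \tag{8}$$

**Proof.** Put $s=|a|+|b|$. Then $s\omega=a_++b_+$, $s(1-\omega)=a_-+b_-$, and $t_+-\omega t=(1-\omega)t_++\omega t_-$.

*Case 1: $s\ge\delta$.* Take $c=(a_+b_-+a_-b_+)/s$, which makes the line meet the graph of $t_+$ at $a$ and $b$. Since $t_+t_-=0$,
$$s\,(t_+-\omega t-c)=-(t_+-a_+)(t_--b_-)-(t_--a_-)(t_+-b_+).$$
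The right side has modulus at most $|t-a|\,|t-b|$, because $|t-a|=|t_+-a_+|+|t_--a_-|$ and likewise for $b$.

*Case 2: $s<\delta$.* Take $c=0$, so that (8) is trivial at $t=0$. For $t\ge\delta$,
$$(t-a)(t-b)\ge(t-a_+)(t-b_+)\ge t\,(t-s\omega)\ge\delta(1-\omega)t,$$
which is (8). For $t\le-\delta$, change the signs of $t,a,b$. This replaces $\omega$ by $1-\omega$ and leaves both sides of (8) unchanged. □

**Proposition 3.4** *Let $Z\in\mathcal S^n$, and suppose its nonzero eigenvalues have modulus at least $\delta>0$. For all $X\in\mathcal S^n$ and $W\in\partial\Pi(X)$,*
$$\|X_+-Z_+-W(X-Z)\|\le\frac{\|X-Z\|^2}{\delta}, \tag{9}$$
$$|\langle X_+,Z\rangle-\langle Z_+,X\rangle|\le\frac{\|X-Z\|^3}{3\delta}. \tag{10}$$

**Proof.** We may take $X$ nonsingular, by the reduction above for (9) and by continuity for (10). Put $H=X-Z$. Formula (6) gives $W(X)=X_+$, so the matrix on the left of (9) is $R=W(Z)-Z_+$.

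Let $Z$ have eigenvalues $\zeta_\ell$ and orthonormal eigenvectors $v_\ell$, and note that $u_i^THv_\ell=(\lambda_i-\zeta_\ell)\,u_i^Tv_\ell$. Fix $i,j$, and take $\omega$ and $c$ from Lemma 3.3 with $a=\lambda_i$ and $b=\lambda_j$. Then $c\,u_i^Tu_j=0$, whether or not $i=j$. Therefore
$$\begin{aligned}
|u_i^TRu_j|&=|u_i^T(Z_+-\omega Z-cI)u_j|\\
&\le\sum_\ell|(\zeta_\ell)_+-\omega\zeta_\ell-c|\;|u_i^Tv_\ell|\,|u_j^Tv_\ell|\\
&\le\frac1\delta\sum_\ell|u_i^THv_\ell|\,|u_j^THv_\ell|\ \le\ \frac{\|Hu_i\|\,\|Hu_j\|}{\delta}.
\end{aligned}$$
Squaring and summing over $i,j$ proves (9).

For (10), put $X_r=Z+rH$ and $\psi(r)=\langle(X_r)_+,Z\rangle-\langle Z_+,X_r\rangle$. The function $\psi$ is continuous, and $\psi(0)=0$. The polynomial $\det X_r$ is nonzero at $r=1$, so it has finitely many roots. Away from them, self-adjointness and the bound on $R$, applied at $X_r$, give
$$|\psi'(r)|=|\langle\Pi'(X_r)(Z)-Z_+,H\rangle|\le r^2\|H\|^3/\delta .$$
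Integrating over $[0,1]$ proves (10). □

### 3.3 Convergence for the Band Stress Test

By (1) and Proposition 3.2, every generalized Hessian $V$ is symmetric with $0\preceq V\preceq I$. The band structure gives a positive lower bound wherever the gradient is small.

**Proposition 3.5** *Assume that $\tau\in[0,\lambda_{\min}(C_1))$. If $\|\nabla\theta(y)\|\le\gamma/3$, then every $V\in\widehat\partial^2\theta(y)$ satisfies $\|X(y)\|_2\,V\succeq\frac\gamma4I$.*

**Proof.** Let $H=\mathcal A^*h$. The range of $\mathcal A^*$ is closed under squaring, so $H^2=\mathcal A^*w$, where $\|w\|\le\sqrt2\,\|H\|^2$ by (1). By (7),
$$\|X(y)\|_2\,h^TVh\ge\langle X(y)_+,H^2\rangle=\langle D,H^2\rangle+\nabla\theta(y)^Tw\ge\Big(1-\frac{\sqrt2}{3}\Big)\gamma\|H\|^2\ge\frac\gamma4\|h\|^2.\qquad\square$$

We can now prove the theorem of Qi and Sun.

**Theorem 3.6** *Assume that $\tau\in[0,\lambda_{\min}(C_1))$, which holds in particular if $\tau\in[0,\lambda_{\min}(C))$. Let Algorithm 3.1 be run from any $y^0$ with $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ bounded. Then (2) has a unique solution $y^*$, and $y^k\to y^*$. If $\mu<1/2$, then*
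$$\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2).$$

**Proof.** *(i) The iterates are bounded and $g^k\to0$.* Up to an additive constant, $\theta(y)$ equals
$$\tfrac12\|X(y)_+-D\|^2+\langle D,X(y)_-\rangle,$$
and the last term is at least $\gamma\|X(y)_-\|$. Hence $\theta$ is bounded below and, by (1), has bounded sublevel sets.

If some $g^k=0$, then $V_k\succ0$ by Proposition 3.5, so $d^k=0$ and the sequence is constant from then on. Otherwise, choose $\sigma\in(0,1-\eta]$ such that $\sigma I\preceq B_k\preceq\sigma^{-1}I$ for all $k$. Both kinds of direction satisfy
$$\|d^k\|\ge\sigma\|g^k\|,\qquad-(g^k)^Td^k\ge\sigma\eta_k\|d^k\|^2. \tag{11}$$
For $d^k=-B_k^{-1}g^k$ this is immediate. For a CG direction it follows from (5) and from $\|d^k\|\ge\|V_kd^k\|\ge(1-\eta)\|g^k\|$.

By (3) and (11), every positive $t\le2(1-\mu)\sigma\eta_k$ passes the test in Step 2. Thus $t_k\ge\rho(1-\mu)\sigma\eta_k$, and
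$$\theta(y^k)-\theta(y^{k+1})\ge\mu\rho(1-\mu)\,\sigma^4\eta_k^4 .$$
So the iterates stay in a sublevel set, and $\eta_k\to0$. This means $g^k\to0$.

*(ii) The solution is unique and $y^k$ converges to it.* Let $y^*$ be an accumulation point. Then $\nabla\theta(y^*)=0$, so $y^*$ solves (2). Put $Z=X(y^*)$, so that $\mathcal A(Z_+)=b_\tau$, and choose $\delta$ as in Proposition 3.4.

For $y=y^*+e$, write $X=X(y)$ and $g=\nabla\theta(y)=\mathcal A(X_+-Z_+)$, and let $V\in\widehat\partial^2\theta(y)$. Since $X-Z=\mathcal A^*e$, (9) gives
$$\|g-Ve\|\le\|e\|^2/\delta. \tag{12}$$
Using $\|X_+\|^2=\langle X_+,X\rangle$, the same identity for $Z$, and $b_\tau^Te=\langle Z_+,X-Z\rangle$, we obtain from (10)
$$\theta(y)-\theta(y^*)-\tfrac12g^Te=\tfrac12\big(\langle X_+,Z\rangle-\langle Z_+,X\rangle\big)=O(\|e\|^3). \tag{13}$$
As $\|g\|\le\|e\|$, Proposition 3.5 and (12) provide a constant $\nu>0$ such that, for all small $e$,
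$$V\succeq\nu I,\qquad g^Te\ge\tfrac\nu2\|e\|^2. \tag{14}$$
Thus $y^*$ is an isolated point of the convex solution set, and so it is the only solution. The bounded sequence $\{y^k\}$ then has no other accumulation point.

*(iii) The rate is quadratic.* Take $y=y^k$ and $V=V_k$ with $k$ large. By (14), CG finds a direction $d$ satisfying (4), whence $\|g+Vd\|\le\|e\|^2$. With (12), this gives
$$\|e+d\|\le\frac{\|g+Vd\|+\|g-Ve\|}{\nu}\le\frac{1+\delta^{-1}}{\nu}\,\|e\|^2. \tag{15}$$
It follows that $g^Td=-g^Te+O(\|e\|^3)$ and $\eta_k\|d\|^2=O(\|e\|^3)$, with constants independent of $k$. By (14), $d$ passes test (5) for large $k$.

Next, (3) at $y^*$ gives $\theta(y+d)-\theta(y^*)\le\frac12\|e+d\|^2=O(\|e\|^4)$. Subtracting (13), we find
$$\theta(y+d)-\theta(y)-\mu\,g^Td\le-\big(\tfrac12-\mu\big)\,g^Te+O(\|e\|^3).$$
If $\mu<1/2$, the right side is nonpositive for large $k$, by (14). Then $t_k=1$ and $y^{k+1}-y^*=e+d$, so (15) is the asserted estimate. □

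Three remarks complete the picture.

(R1) The algorithm of Qi and Sun is printed with $\mu\in(0,1)$ and $\rho\in(0,1/2)$, whereas their experiments use $\mu=10^{-4}$ and $\rho=0.5$. The two ranges appear to have been interchanged. Appendix B shows that the quadratic rate can fail for every $\mu\in[1/2,1)$. Theorem 3.6 therefore covers all parameter values for which the statement is true.

(R2) The constant in (9) cannot be lowered. Equality holds for $n=1$, $Z=-\delta$, $X=0$ and $W=1$.

(R3) The proof also covers the rectangular patterns mentioned by Qi and Sun, which fix the diagonal and the entries $(i,j)$ with $i\le m$ and $i<j\le m_1$, where $m_1\ge m$. Assume $\tau<\lambda_{\min}(C)$, and take $D=C-\tau I$ and $\gamma=\lambda_{\min}(D)$. Only Proposition 3.5 needs a substitute.

Let $y^*$ be a solution, $Z=X(y^*)$, $V\in\widehat\partial^2\theta(y^*)$ and $h^TVh=0$. By (7), every column $x$ of $\mathcal A^*h$ satisfies $x^TZ_+x=0$. A column of index greater than $m$ is supported on a set where $Z_+$ and $D\succ0$ have the same principal submatrix, so it vanishes. By symmetry, the remaining columns are supported on $\{1,\dots,m\}$, and they vanish for the same reason. Hence $V\succ0$. Since $\partial\Pi$ is bounded and has a closed graph, a uniform bound $V\succeq\nu I$ holds near $y^*$.

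## 4 Conclusion

The convergence theorem for the band stress test needs neither a description of the generalized Jacobian at singular matrices nor a prior theory of semismooth matrix functions. The trace inequality (7) makes the Newton systems uniformly positive definite near the solution. The scalar inequality (8) controls the Newton error and, after one integration, the line search for $\mu<1/2$. Propositions 3.2 and 3.4 concern the projection alone, so they are available for other semidefinite least squares problems as well.

## Appendix A: Calculating the Derivative of $\Pi$

If $Xu=0$ for a unit vector $u$, then $(X+tuu^T)_+=X_++t_+uu^T$. So $\Pi$ is not differentiable at a singular $X$.

If $X$ is nonsingular, then $|X|=(X^2)^{1/2}$ is smooth near $X$, because the square root is smooth on positive definite matrices. Let $L$ be its derivative in the direction $H$. Differentiating $|X|^2=X^2$ gives $|X|L+L|X|=XH+HX$, that is,
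$$(|\lambda_i|+|\lambda_j|)\,u_i^TLu_j=(\lambda_i+\lambda_j)\,u_i^THu_j .$$
Since $\Pi(X)=\frac12(X+|X|)$, formula (6) follows. □

## Appendix B: Necessity of $\mu<1/2$

This example is not used in the proof of Theorem 3.6. Fix $\mu\in[1/2,1)$ and $\eta,\rho\in(0,1)$. Take $n=2$, $m=1$, $C=I$ and $\tau=1/2$, and let all entries of $\widehat C$ equal $1$. Then $y^*=(-\frac12,-\frac12)$.

Write $y-y^*=(p+v,\,p-v)$, $z=(p,v)$ and $r=\|z\|$. The eigenvalues of $X(y)$ are $p\pm\sqrt{1+v^2}$. Hence $\theta$ is analytic near $y^*$, with
$$\theta(y)-\theta(y^*)=\tfrac12r^2+p\big(\sqrt{1+v^2}-1\big)=\tfrac12r^2+\tfrac12pv^2+O(r^5).$$
Let CG solve each Newton system exactly. For small $r$, the resulting direction $d$ passes (5), as in part (iii) above. In the coordinates $z$ it equals $-z+(\frac12v^2,\,pv)+O(r^3)$, and so $\nabla\theta(y)^Td=-r^2+O(r^4)$. Therefore
$$\theta(y+d)-\theta(y)-\mu\nabla\theta(y)^Td=\big(\mu-\tfrac12\big)r^2-\tfrac12pv^2+O(r^4).$$
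In the sector $p\le-r/2$, $v\ge r/2$, this is positive for small $r>0$, so the full step is rejected.

For a fixed step length $t$, the corresponding difference is $t(\frac t2-1+\mu)r^2+O(r^3)$. A fixed power $\bar t$ of $\rho$ with $\bar t<2(1-\mu)$ thus passes the test for small $r$. As long as the iterates are in the sector and close to $y^*$, we get
$$z^{k+1}=(1-t_k)z^k+O(r_k^2),\qquad\bar t\le t_k\le\rho .$$
So $r_{k+1}/r_k$ stays in a compact subinterval of $(0,1)$, and the unit vector $z^k/r_k$ moves by $O(r_k)$ in each step and by $O(r_0)$ in total. If $z^0=(-\varepsilon,\varepsilon)$ with $\varepsilon>0$ small, induction shows that the iterates never leave the sector. The convergence is then only linear. □
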